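# Accuracy of Private Streaming Programs at All Input Lengths: Decision Procedures under Schanuel's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy theorems for private algorithms are stated for every number of queries. The decision procedure of Barthe, Chadha, Krogmeier, Sistla and Viswanathan handles only a fixed number of inputs, and excludes Gaussian noise. We extend it to *streaming programs*. These draw a store of persistent noise once and then process arbitrarily many records, using finite public control and piecewise affine operations on noise. The error of a run is the largest error of any step, with polyhedral error balls. The claimed bound may be any bound definable in the real exponential field. Assuming Schanuel's conjecture, as the earlier theorem does, we prove the following.

1. With Laplace noise and steps that do not read the store, accuracy at all inputs of all lengths is decidable. The earlier theorem is the case of no records.
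2. Suppose the noise is definable and log-concave, for example Gaussian, and each step either reads a finite-valued summary of the store or satisfies a convexity condition met by the sparse vector technique. Then the best constant in front of the bound is computable, and the claim is decided for every other rational constant.
3. If the noise in (2) is Laplace, the best constant is decided too, when rational, unless it is approached as the length tends to infinity.

We show unconditionally that the exception in (2) and (3) cannot be removed.

## 1. Introduction

A differentially private algorithm is useful only if its noisy answers are probably close to the true ones. Barthe et al. [1] captured such guarantees by $(\alpha,\beta,\gamma)$-accuracy: on inputs whose true answer is stable under perturbations of size $\alpha$, the error exceeds $\gamma$ with probability at most $\beta$. Their main theorem [1, §6.2] says that, under Schanuel's conjecture, accuracy at all real inputs and all privacy budgets $\epsilon$ is decidable for programs in the language DiPWhile+. It has two limitations, both left as future work in [1].

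- **The number of inputs is fixed.** The guarantee for the algorithm Sparse is $\beta=2mc\,e^{-\alpha\epsilon/8c}$ for every number $m$ of queries. The theorem can check it for one $m$ at a time, but not for all $m$.
- **Continuous noise must be Laplace.** The proof needs closed forms for probabilities, which Gaussian noise lacks.

We address both.

### Technical contributions

**An exact procedure for all lengths.** For Laplace programs whose steps share no noise, we decide accuracy over inputs of unbounded length (Theorem 6). This class strictly contains DiPWhile+.

**Shared noise and Gaussian noise.** In the sparse vector technique, one noisy threshold affects unboundedly many comparisons, so their failures are correlated. For *regular* programs, which include this technique, we show that the worst input of length $m$ can be replaced by a bounded number of records with real multiplicities. The relative error in the failure probability is $O(1/m)$, uniformly in all other parameters.

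For any definable bound $\beta$, this lets us compute the least $\kappa^*$ for which $\kappa^*\beta$ is valid at all lengths. We can then decide the claim $\kappa\beta$ for every rational $\kappa\ne\kappa^*$ (Theorem 7). With Laplace noise we also decide $\kappa=\kappa^*$, unless the claim is tight in the limit $m\to\infty$. For the published bound on Sparse with fixed cutoff $c$, every constant is decided.

**A matching lower bound.** No algorithm decides all claims about regular Laplace programs, even with one control state and steps that read a single die roll (Theorem 2).

Schanuel's conjecture is used only to decide the theory of the real exponential field [13]. A proof of the conjecture was announced in December 2026 [15]; see [12, Remark 1] for its status. We do not use that proof. If it is correct, Theorems 6 and 7 are unconditional, as is the theorem of [1].

## 2. Accuracy on Streams

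*Definable* means first-order definable without parameters in $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$. Definable objects are given by formulas, and distances and suprema may take the value $\infty$.

An **input** $x=(h;u_1,\dots,u_m)$ consists of a *header* $h\in H$ and $m\ge0$ *records* $u_i\in U$. Here $H$ and $U$ are definable sets of real vectors.

The **ideal function** has a finite set $Q$ of states, an initial state $q_0$, and definable maps $\mathsf{det}_{\rm in}$ and $\mathsf{det}_q$ for $q\in Q$. Its output is $(v_0;(q_1,v_1),\dots,(q_m,v_m))$, where
$$v_0=\mathsf{det}_{\rm in}(h),\qquad (q_i,v_i)=\mathsf{det}_{q_{i-1}}(h,u_i),$$
and the $v_i$ are real vectors. We call $q_i$ the *ideal successor* of $(q_{i-1},u_i)$.

Let $d_{\rm in}$ and $d_{\rm rec}$ be definable distances on $H$ and $U$. As in [1], a distance need only be nonnegative, symmetric and zero on the diagonal. Two inputs of equal length are at distance $\max(d_{\rm in}(h,h'),\max_i d_{\rm rec}(u_i,u_i'))$. Inputs of different lengths are at distance $\infty$.

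The **error** of an output is $\infty$ if its state sequence is not the ideal one. Otherwise it is the largest of the distances between its values and the ideal values $v_i$. These output distances may depend on $h$ and on the current record.

Following [1], let $\mathsf{dd}(x)$ be the infimum of the distances from $x$ to inputs with a different ideal output. A program is **$(\alpha,\beta,\gamma)$-accurate at $x$** if $\mathsf{dd}(x)>\alpha$ implies $\Pr[\text{error}>\gamma]\le\beta$.

The condition on $\mathsf{dd}$ can be checked one record at a time. Define
$$D_{\rm in}(h)=\inf\{d_{\rm in}(h,h'):\mathsf{det}_{\rm in}(h')\ne\mathsf{det}_{\rm in}(h)\},$$
$$D_q(h,u)=\inf\{\max(d_{\rm in}(h,h'),d_{\rm rec}(u,u')):\mathsf{det}_q(h',u')\ne\mathsf{det}_q(h,u)\}.$$

**Lemma 1.** *With $q_i$ the ideal states, $\mathsf{dd}(x)=\min\big(D_{\rm in}(h),D_{q_0}(h,u_1),\dots,D_{q_{m-1}}(h,u_m)\big)$.*

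*Proof.* If $x'$ has a different ideal output, consider the first position where the outputs differ. The states before it agree, so the distance from $x$ to $x'$ is at least the corresponding term.

Conversely, take $(h',u')$ as in the definition of $D_{q_{i-1}}(h,u_i)$, and substitute them for $h$ and $u_i$. Either the ideal output changes before position $i$, or the state $q_{i-1}$ is unchanged and the output changes at position $i$. The term $D_{\rm in}$ is treated in the same way. ∎

## 3. Examples

Below, $z,z'$ are fresh standard Laplace samples, and $t$ is persistent standard Laplace noise. Replacing them by normal samples gives Gaussian variants. The algorithms are from [10] and [1, §3].

**Laplace mechanism.** There is one state. The ideal output on record $u$ is $u$, and the program outputs $u+z/\epsilon$. With the discrete input distance and $\alpha=0$, the usual claim is $\beta=me^{-\gamma\epsilon}$.

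**Sparse and AboveThreshold.** Fix the cutoff $c$, and take threshold $0$ and $Q=\{0,\dots,c\}$. In state $q<c$, the ideal function moves to $q+1$ if $u\ge0$ and stays otherwise. The program moves if
$$u+(4c/\epsilon)z\ \ge\ (2c/\epsilon)\,t_{q+1}.$$
State $c$ is idle. The claim has $\gamma=0$ and $\beta=2mc\,e^{-\alpha\epsilon/8c}$. AboveThreshold is the case $c=1$.

**NumericSparse.** The two noise scales become $9c/2\epsilon$ and $9c/4\epsilon$. On a move, the program outputs $u+(9c/\epsilon)z'$ and the ideal function outputs $u$. With the distances of [1], the claim for $\gamma=\alpha$ is $\beta=(2m+1)c\,e^{-\alpha\epsilon/9c}$.

**NoisyMax.** If the largest query is unique, symmetry lets us put it in the header. The other queries are records satisfying the precondition $u<h$. The algorithm is correct exactly when $u+2z/\epsilon<h+2t/\epsilon$ for every record.

## 4. The Accuracy Problem and its Undecidability

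Write $\theta=(\epsilon,h,m,\alpha,\gamma)$, with $\epsilon>0$ and $m,\alpha,\gamma\ge0$. A **claim** consists of a definable region $\eta$ of pairs $(\theta,\beta)$ with $\beta\ge0$, and a definable precondition on pairs $(h,u)$, which is usually just "true".

For $m\in\mathbb N$, let $F(\theta)$ be the supremum of $\Pr[\text{error}>\gamma]$ at budget $\epsilon$. The supremum is over inputs with header $h$, with $m$ records that satisfy the precondition, and with $\mathsf{dd}>\alpha$. We use the conventions $\sup\emptyset=0$, $0/0=0$, and $a/0=\infty$ for $a>0$.

> **Accuracy-at-all-lengths.** Is $F(\theta)\le\beta$ for all $(\theta,\beta)\in\eta$ with $m\in\mathbb N$?

We also consider the bound $\kappa\beta$ for rational $\kappa>0$. Put
$$R(m)=\sup\{F(\theta)/\beta:(\theta,\beta)\in\eta,\ \theta\text{ has length }m\},$$
$$\kappa^*=\sup_{m\in\mathbb N}R(m),\qquad \kappa_\infty=\limsup_{m\to\infty}R(m).$$
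The bound $\kappa\beta$ is valid exactly when $\kappa^*\le\kappa$. Clearly $\kappa_\infty\le\kappa^*$.

The next theorem refers to the programs of Section 5. It is proved in Appendix A.

**Theorem 2.** *Accuracy-at-all-lengths is undecidable for regular Laplace programs with one state whose steps read only a finite-valued summary of the store.*

## 5. A Class of Streaming Programs

### 5.1 Theory of reals

We use the following published results.

- Schanuel's conjecture for the reals states that $\mathbb Q(a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})$ has transcendence degree at least $n$ whenever the reals $a_i$ are linearly independent over $\mathbb Q$. It implies that the theory of $\mathbb R_{\exp}$ is decidable [13]. We call that decision procedure the *oracle*.
- $\mathbb R_{\exp}$ is o-minimal [19]. Hence the members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals. Also, a definable function of one variable is eventually monotone [9].
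- Marginals of log-concave functions are log-concave (Prékopa [17]).
- A log-concave function with finite positive integral is bounded by $Ae^{-B\|y\|}$ for some $A,B>0$ [5, §2.2].

Suprema and limits of definable families are definable.

### 5.2 Programs

An *affine form* in $y$ with parameters $x$ is $a_0(x)+\sum_i a_i(x)y_i$, with the $a_i$ definable. A set is *polyhedral* in $y$ if it is a Boolean combination of sign conditions on such forms. If it uses $\nu$ forms, then for each $x$ it is a disjoint union of at most $3^\nu$ convex sets.

A map is *piecewise affine* if there is a finite polyhedral partition on each part of which its real outputs are affine forms and its state output is constant. Arbitrary definable tests and operations on the parameters are therefore allowed.

A *noise law* is a probability density proportional to a definable function $w(\epsilon,h,m;y)$ that is log-concave in $y$. Laplace, Gaussian, logistic, Gumbel and uniform laws are examples.

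**Definition.** A **streaming program** has noise laws $w_0,w_1$ and piecewise affine maps $f_{\rm in}$ and $f_q$ for $q\in Q$, all given for every real $m\ge0$. It runs as follows.

1. Draw the *store* $t\sim w_0$, and output $f_{\rm in}(\epsilon,h,m;t)$.
2. Start in state $q_0$. On each record $u$, in state $q$, draw a fresh $z\sim w_1$. Output $(q',v)=f_q(\epsilon,h,m,u;t,z)$ and move to $q'$.

It is a **Laplace program** if $t$ and $z$ have independent standard Laplace coordinates.

We always assume that the set of values within distance $\gamma$ of the ideal value is given as a polyhedral set, with parameters $h,u,\gamma$. By quantifier elimination, this holds for output distances definable in linear arithmetic, which is the assumption in [1].

A step on $(q,u)$ *succeeds* if it outputs the ideal successor and a value within $\gamma$ of the ideal value. The set of $(t,z)$ on which it succeeds is polyhedral.

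**Definition.** A program is **regular** if every state $q$ satisfies one of the following conditions.

- **(R1)** The map $f_q$ depends on $t$ only through a given definable function $\sigma(\epsilon,h,m;t)\in\{1,\dots,b\}$.
- **(R2)** Records are real numbers. For all $\theta$, $t$ and $q'$, there is a convex set $C$ such that, for every $u$ whose ideal successor from $q$ is $q'$, the step succeeds exactly when $(u,z)\in C$.

All examples in Section 3 are regular, with either kind of noise. In the Laplace mechanism, steps ignore the store. In the other examples, success is a conjunction of inequalities that are affine in $(u,z)$, once the ideal successor is fixed.

**Proposition 3.** *Every instance covered by the main theorem of [1] translates effectively into an instance with a Laplace program and a region that forces $m=0$.*

The proof is in Appendix B.

### 5.3 Semantics

Fix $\theta$. Let $s_{\rm in}(t)\in\{0,1\}$ indicate that the first output is within $\gamma$ of its ideal value. Let $s(t,q,u)$ be the probability, over $z$, that the step on $(q,u)$ succeeds.

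Call $(q,u)$ *safe* if $(h,u)$ satisfies the precondition and $D_q(h,u)>\alpha$. A **walk** $\omega$ is a sequence of safe pairs in which each state is the ideal successor of the preceding pair. It ends in the ideal successor of its last pair, and it is *closed* if it ends where it starts. Let $s_\omega(t)$ be the product of $s(t,q,u)$ over its pairs.

If $D_{\rm in}(h)\le\alpha$, then $F(\theta)=0$. We leave this definable case implicit from now on. Otherwise, Lemma 1 and the independence of the fresh noise give
$$F(\theta)=\sup\big\{1-\mathbb E_t[s_{\rm in}(t)\,s_\omega(t)]:\ \omega\text{ a walk from }q_0,\ |\omega|=m\big\}.\tag{1}$$

## 6. Deciding Accuracy for Streaming Programs

The table summarizes the results. Every positive entry assumes Schanuel's conjecture.

| Result | Lengths | Noise | Steps | Claims decided |
|---|---|---|---|---|
| [1] | fixed | Laplace | none | all |
| Theorem 6 | all | Laplace | ignore the store | all |
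| Theorem 7(b) | all | log-concave | regular | all with $\kappa\ne\kappa^*$ |
| Theorem 7(c) | all | Laplace | regular | all except $\kappa=\kappa^*=\kappa_\infty$ |
| Theorem 2 | all | Laplace | regular | no algorithm decides all |

Throughout, put
$$n=|Q|,\qquad L=\operatorname{lcm}(1,\dots,n),\qquad N=n^2+Ln^{n+1}.$$

### 6.1 Steps that ignore the store

We need two lemmas, proved in Appendix B. The first extends the integration carried out in [1, 2]. The second is a cycle decomposition in the manner of Parikh [16].

**Lemma 4.** *Under independent standard Laplace noise, the probability of a polyhedral set is an effectively definable function of its parameters. Hence, for a Laplace program and each fixed $m$, the function $F$ is effectively definable.*

**Lemma 5.** *The pairs of any walk from $q_0$ can be rearranged into a walk $\omega$ from $q_0$ with $|\omega|\le N$, together with closed walks of length exactly $L$, each starting at a state that $\omega$ visits.*

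**Theorem 6.** *Assume Schanuel's conjecture for the reals. Accuracy-at-all-lengths is decidable for Laplace programs whose steps do not read the store.*

*Proof.* Each length $m\le N$ takes one oracle query, by Lemma 4.

Let $m>N$. The numbers $s(q,u)$ do not depend on $t$. By Lemma 4 they are definable, and so is $S=\mathbb E\,s_{\rm in}$. Decompose a walk of length $m$ by Lemma 5. Replacing every closed walk by the one with the smallest success probability can only increase the failure probability. Conversely, copies of a closed walk can be inserted into $\omega$ at its starting state. Therefore
$$F(\theta)=\sup_{\omega,c}\Big(1-S\,s_\omega\,s_c^{(m-|\omega|)/L}\Big).$$
Here $\omega$ ranges over walks from $q_0$ with $|\omega|\le N$ and $|\omega|\equiv m\pmod L$. The walk $c$ ranges over closed walks of length $L$ that start at a state visited by $\omega$.

For each residue $j$ modulo $L$, the right side is a definable function $F_j(\theta)$, with $m$ treated as real. So the set $V_j$ of real $m>N$ at which some $(\theta,\beta)\in\eta$ has $F_j(\theta)>\beta$ is definable.

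By o-minimality, for some integer $M$ the set $V_j$ either contains $(M,\infty)$ or misses it. Search for such an $M$ with the oracle. In the first case the claim is false. In the second, test the finitely many integers $m\le M$ with $m\equiv j\pmod L$. ∎

By Proposition 3, Theorem 6 contains the main theorem of [1].

### 6.2 Steps that read the store

**Theorem 7.** *Assume Schanuel's conjecture for the reals. The following can be done uniformly in a regular streaming program and a claim.*

*(a) For each of $\kappa^*$ and $\kappa_\infty$, one can decide whether it is $0$, whether it is $\infty$, and otherwise compute it to any relative precision.*

*(b) There is a procedure that, given a rational $\kappa>0$, checks whether the bound $\kappa\beta$ is valid at all inputs of all lengths. Its answers are always correct, and it halts whenever $\kappa\ne\kappa^*$.*

*(c) For Laplace programs, it halts unless $\kappa=\kappa^*=\kappa_\infty$.*

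By (a), the question "is the failure probability $O(\beta)$?" is decidable without exception for regular programs. By Theorem 2, the exception in (b) and (c) cannot be removed.

The proof has three steps. First, any number of records on one transition are dominated by a few of them, simultaneously for all values of the store. Let $k=\max(2,b+1)$, where $b$ bounds the number of summary values in (R1). We use $0^0=1$.

**Lemma 8.** *In a regular program, let $(q,u_1),\dots,(q,u_Y)$ have the same ideal successor. There are $a_1,\dots,a_k$ among the $u_i$, and a probability vector $\lambda$, such that*
$$\prod_{i=1}^Y s(t,q,u_i)\ \ge\ \prod_{j=1}^k s(t,q,a_j)^{Y\lambda_j}\qquad\text{for all }t.$$

Second, we replace integer repetition counts by real ones. Put $J=(nk)^L$. For $m>N+LJ$, a **scheme** consists of:

- a walk $\omega$ from $q_0$ with $|\omega|\le N$, such that $Y=(m-|\omega|)/L$ is an integer;
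- between $1$ and $J$ closed walks $c_i$ of length $L$, each starting at a state visited by $\omega$;
- real weights $y_i\ge1$ with $\sum_i y_i\le Y+J$.

Its *value* is $1-\mathbb E_t\big[s_{\rm in}\,s_\omega\prod_i s_{c_i}^{y_i}\big]$. Let $F^\sharp(\theta)$ be the supremum of these values. The number of real variables in a scheme is bounded independently of $m$.

**Lemma 9.** *For a regular program and every integer $m>N+LJ$,*
$$\frac{m-N-LJ}{m-N+LJ}\,F^\sharp(\theta)\ \le\ F(\theta)\ \le\ F^\sharp(\theta).$$

Third, we approximate values. Additive error would be useless here, since $\beta$ can be arbitrarily small. Call a function $g\ge0$ **approximable** if, given a rational $\rho\in(0,1)$, one can compute with the oracle a definable $\tilde g$ with $\rho g\le\tilde g\le g$ everywhere.

**Lemma 10.** *For fixed states $p_1,\dots,p_l$, the function*
$$1-\mathbb E_t\Big[s_{\rm in}(t)\prod_{i=1}^l s(t,p_i,u_i)^{y_i}\Big]$$
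*of $\theta$, the records $u_i$ and the real weights $y_i\ge1$ is approximable.*

Lemmas 8 and 9 are proved in Appendix C, and Lemma 10 in Appendix D.

*Proof of Theorem 7.* Fix a rational $\rho\in(0,1)$, and a rational $\rho'\in(0,1)$ with $\rho'^2\ge\rho$.

For each residue of $m$ modulo $L$, schemes have finitely many possible state sequences. For each such choice, the records and weights range over a definable set. A supremum of approximants approximates the supremum. So Lemma 10 gives, for each residue, a definable $\tilde F$ with $\rho'F^\sharp\le\tilde F\le F^\sharp$.

Once $m$ is so large that the fraction in Lemma 9 is at least $\rho'$, we have $\rho F\le\rho'\tilde F\le F$. For each of the finitely many smaller $m$, apply Lemma 10 directly to (1). Dividing by $\beta$ and taking suprema over $\eta$, we obtain definable functions $R_0,\dots,R_{L-1}$ of one real variable with
$$\rho R(m)\le R_{m\bmod L}(m)\le R(m)\qquad(m\in\mathbb N).\tag{2}$$

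Search for an integer $M$ such that every $R_j$ is monotone on $[M,\infty)$. Define
$$\tilde\kappa_\infty=\max_j\lim_{m\to\infty}R_j(m),\qquad \tilde\kappa=\max\Big(\tilde\kappa_\infty,\ \max_{m\in\mathbb N,\ m\le M+L}R_{m\bmod L}(m)\Big).$$
Both are definable elements of $[0,\infty]$. By monotonicity, $\tilde\kappa=\sup_{m\in\mathbb N}R_{m\bmod L}(m)$. Hence (2) gives
$$\rho\kappa^*\le\tilde\kappa\le\kappa^*,\qquad \rho\kappa_\infty\le\tilde\kappa_\infty\le\kappa_\infty.$$
The oracle compares these numbers with $0$, with $\infty$ and with any rational. This proves (a).

For (b), run this construction with $\rho=1-2^{-i}$ for $i=1,2,\dots$. Reject if $\tilde\kappa>\kappa$, and accept if $\tilde\kappa\le\rho\kappa$. Both answers are correct. One of them is eventually given if $\kappa\ne\kappa^*$.

For (c), also test in each round whether $\tilde\kappa_\infty<\rho\kappa$. If so, search for an integer $M'$ such that $R_j(m)<\rho\kappa$ for all $j$ and all real $m>M'$. By (2), the bound $\kappa\beta$ holds at all lengths above $M'$. Decide the remaining lengths exactly, using Lemma 4.

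This test eventually succeeds if $\kappa>\kappa_\infty$. So the procedure can run forever only if $\kappa=\kappa^*$ and $\kappa\le\kappa_\infty$, which forces $\kappa_\infty=\kappa^*$. ∎

**Example.** Consider Sparse, with its bound from Section 3 for all $\alpha\ge0$. Put $y=e^{-\alpha\epsilon/8c}$. A safe comparison fails with probability at most $p=\frac23y^2-\frac16y^4$. Hence
$$F\le\min(1,mp)\le\sqrt m\,y.$$
Since $\beta=2mcy$, we get $\kappa_\infty=0$, so the procedure halts for every $\kappa$.

This includes the tight constant $\kappa^*=1/(4c)$. Indeed $p\le y/2$, and $F=1/2$ at $m=1$, $\alpha=0$.

For NumericSparse, the same argument gives $F\le(\sqrt m+c)e^{-\alpha\epsilon/9c}$. Again $\kappa_\infty=0$.

## 7. Related Work

**Accuracy proofs.** The definition of accuracy and the reduction to $\mathbb R_{\exp}$ are from [1], which builds on [2]. The union bound logic [3] and trace abstraction modulo probability [18] can prove bounds with a symbolic number of queries, but they are incomplete. We know of no earlier decision procedure for accuracy over unbounded lengths.

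**Privacy proofs.** DiP automata [6, 7] give decision procedures for *privacy* on unbounded streams. Our requirement that the control state be public resembles their requirement that outputs determine the run. Bhusal et al. [4] decide privacy of loop-free Gaussian programs with finite inputs and outputs, at a fixed $\epsilon$, for all but finitely many $\delta$. Theorem 7(b) has the same "almost decidable" form. It concerns accuracy, and it covers all $\epsilon$, real inputs and all lengths at once.

**Probabilistic automata.** With hidden control states, streaming programs could simulate probabilistic automata, whose maximal acceptance probability cannot even be approximated [8]. Daviaud et al. [20] combine cycle decompositions, sums of exponentials in the cycle counts, and Schanuel's conjecture to study finitely ambiguous automata. Case (R1) has a similar structure, with continuous records and parameters added.

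**Definable volumes.** The idea of replacing a volume by a first-order approximation is due to Karpinski and Macintyre [11], for additive error. Appendix D obtains the relative error we need from standard level-set estimates for log-concave functions.

## 8. Conclusions

Under Schanuel's conjecture, the decidability theorem of [1] extends to inputs of unbounded length when steps share no noise. For regular programs, including Gaussian ones, it extends up to a single exceptional constant. That exception is unavoidable in general.

Several questions remain. We do not decide Gaussian claims at $\kappa=\kappa^*$, even at a fixed length. We do not treat running sums, a cutoff $c$ that grows with the input, or non-regular programs whose steps read the store. We give no complexity bound, and the procedures have not been implemented.

## References

1. G. Barthe, R. Chadha, P. Krogmeier, A. P. Sistla, M. Viswanathan. Deciding accuracy of differential privacy schemes. POPL 2021. arXiv:2011.06404.
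2. G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020.
3. G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. A program logic for union bounds. ICALP 2016.
4. B. Bhusal, R. Chadha, A. P. Sistla, M. Viswanathan. Approximate algorithms for verifying differential privacy with Gaussian distributions. CCS 2025.
5. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.
6. R. Chadha, A. P. Sistla, M. Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. LICS 2021.
7. R. Chadha, A. P. Sistla, M. Viswanathan, B. Bhusal. Deciding differential privacy of online algorithms with multiple variables. CCS 2023.
8. A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. FOCS 1989.
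9. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
10. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
11. M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. In *Structures in Logic and Computer Science*, 1997.
12. W. M. Lawton. Joint distribution of leftmost digits in positional notation and Schanuel's conjecture. arXiv:2603.03110.
13. A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, 1996.
14. Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11, 1970.
15. OpenAI. Schanuel's conjecture. Manuscript and Lean formalization, December 2026.
16. R. Parikh. On context-free languages. *J. ACM* 13, 1966.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
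18. C. Smith, J. Hsu, A. Albarghouthi. Trace abstraction modulo probability. POPL 2019.
19. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
20. L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G. A. Pérez, J. Worrell. When is containment decidable for probabilistic automata? ICALP 2018.

## Appendix A. Proof of Theorem 2

It is undecidable whether a polynomial $p\in\mathbb Z[X_1,\dots,X_b]$ has a zero in $\mathbb N^b$ [14]. Given $p$, compute a polynomial $\Lambda$ with $\Lambda(m)\ge1$ for $m\ge0$ and
$$|p(a)-p(a')|\le\Lambda(m)\|a-a'\|_\infty\qquad\text{on }[0,m]^b.$$
Put $\tau(m)=1/(3\Lambda(m)^2)$.

*The program.* Take $H=\mathbb R^b$, $U=\{1,\dots,b\}$ and one state. The ideal function always outputs $0$, so $\mathsf{dd}=\infty$. The output distance is $|v-v'|$.

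The store is $(t_1,t_2)$. Comparing $t_1$ with Laplace quantiles gives a uniform $\sigma\in\{1,\dots,b\}$. The first output is $0$ if $t_2>m-h_\sigma$, and $1$ otherwise. A step outputs $1$ if $u=\sigma$ and $z\le1-\ln2$, and $0$ otherwise. This program satisfies (R1).

*The claim.* The region consists of the points with $\epsilon=1$, $\alpha=\gamma=0$, all $h_j\ge0$, $\sum_jh_j=m$, $p(h)=0$, and
$$\beta=1-\frac{e^{-m}}{2b}\,\big(b+\tau(m)\big).$$

*Correctness.* Suppose the record $j$ occurs $n_j$ times. Since $\Pr[z>1-\ln 2]=e^{-1}$, the success probability is
$$\frac{e^{-m}}{2b}\sum_je^{h_j-n_j}.$$
Put $\psi(x)=e^x-1-x$. Since $\sum_j(h_j-n_j)=0$, the claim fails at this input exactly when
$$\sum_j\psi(h_j-n_j)<\tau(m).$$

If $p(\bar n)=0$ for some $\bar n\in\mathbb N^b$, then $h=\bar n$ gives a violation.

Conversely, $\psi(x)\ge x^2/2+x^3/6\ge x^2/3$ on $[-1,1]$. By monotonicity on each side of $0$, we have $\psi(x)\ge\min(x^2,1)/3$ everywhere. A violation therefore gives $\|h-\bar n\|_\infty<1/\Lambda(m)$, where $\bar n=(n_1,\dots,n_b)$. Hence $|p(\bar n)|=|p(\bar n)-p(h)|<1$, and so $p(\bar n)=0$. ∎

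## Appendix B. Proofs of Proposition 3 and Lemmas 4 and 5

**Proof of Proposition 3.** Put all inputs of the DiPWhile+ program in the header. We express the whole program as $f_{\rm in}$. As in [1], the program terminates almost surely, and no real or integer variable is assigned inside a loop.

*Real samples.* Write each sample with rate $a\epsilon$ and mean $\mu$ as $\mu+z/(a\epsilon)$, using one standard Laplace variable $z$ per sampling statement. Once the finite-valued variables and the branches are fixed, every real variable is an affine form in these $z$.

*Integer samples.* Write each discrete Laplace sample as its mean plus centred noise. Integers never mix with reals. They affect the run only through finitely many possible linear tests on the centred noise. The joint law of the outcomes of all these tests is the output law of a finite-output DiPWhile+ program. It is therefore effectively definable [1, §6.2], and we draw the outcomes in advance by one finite choice.

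*Loops.* On entering an outermost loop, fix the finite-valued variables and the outcomes of the finitely many tests that the loop might make. The loop is then a finite Markov chain with definable transition probabilities. Its exit probabilities are the least nonnegative solution of a linear system, so they are definable. Thus the loop is another finite choice.

*Finite choices.* A finite choice with definable probabilities is made by comparing a fresh Laplace variable with definable quantiles.

The resulting output map is piecewise affine. In [1], the ideal function, the input distance and the region are definable in $\mathbb R_{\exp}$, and the output distance is definable in linear arithmetic. These assumptions imply ours. ∎

**Proof of Lemma 4.** Consider finite sums of terms
$$\mathbf 1_P(x;y)\,c(x)\,y^{\mathbf i}\,e^{\langle a(x),y\rangle}.$$
Here $P$ is a conjunction of affine inequalities, $y^{\mathbf i}$ is a monomial, and $c,a$ are definable. The Laplace density times the indicator of a polyhedral set has this form, after splitting into orthants and sign cells.

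Add a parameter $T>0$, and integrate one term over its last variable $y_l\in[-T,T]$. Split into cases according to:

- the signs of the coefficients of $y_l$ in $P$;
- whether $a_l(x)=0$;
- which lower bound on $y_l$ is largest and which upper bound is smallest, breaking ties by index;
- whether that lower bound is below that upper bound.

These cases are polyhedral in the remaining variables. In each case, $y_l^{i}e^{a_ly_l}$ has an antiderivative that is a polynomial times $e^{a_ly_l}$, with definable coefficients. Substituting the affine bounds gives terms of the original form.

After all variables are integrated, we have a definable function of $(x,T)$. Its limit as $T\to\infty$ is the probability.

For fixed $m$, the success event is polyhedral in $(t,z_1,\dots,z_m)$, and the supremum (1) is over a definable set. So $F$ is definable. ∎

**Proof of Lemma 5.** Cut the walk at the first visit to each state. This gives at most $n$ segments. While some segment has at least $n$ steps, it contains a closed walk of length at most $n$, which we delete. Deletions preserve the endpoints of the segments. What remains is a walk from $q_0$ of length less than $n^2$ that visits every state visited originally.

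Group the deleted closed walks by their state sequence. There are at most $n^{n+1}$ groups. In a group whose walks have length $l$, concatenate them in batches of $L/l$, forming closed walks of length $L$. The leftover walks of each group have total length less than $L$. Reinsert them into the remaining walk, whose length is then at most $N$. ∎

## Appendix C. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.**

*Case (R2).* By Prékopa's theorem, for each $t$ the function $s(t,q,\cdot)$ agrees on the $u_i$ with a log-concave function on $\mathbb R$. Let $a_1=\min_iu_i$ and $a_2=\max_iu_i$, and write $u_i=\mu_ia_1+(1-\mu_i)a_2$ with $\mu_i\in[0,1]$. Then
$$s(t,q,u_i)\ge s(t,q,a_1)^{\mu_i}\,s(t,q,a_2)^{1-\mu_i}.$$
Multiply over $i$. The $\mu_i$ do not depend on $t$.

*Case (R1).* Write $s_\sigma(u)$ for the success probability when the summary is $\sigma$. Let $Z$ be the set of $\sigma$ for which some $s_\sigma(u_i)$ vanishes. For each $\sigma\in Z$, choose one such index $i$. Keep each chosen index with exponent $1$.

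If other indices remain, consider their vectors $(\log s_\sigma(u_i))_{\sigma\notin Z}$. By Carathéodory's theorem, the average of these vectors is a convex combination of at most $b-|Z|+1$ of them. Give those records the corresponding exponents, scaled to sum to the number of remaining indices.

We have used at most $b+1$ records, with exponents summing to $Y$. Both sides of the inequality vanish for $\sigma\in Z$, and they are equal for $\sigma\notin Z$. ∎

**Proof of Lemma 9.**

*Upper bound.* Take a walk of length $m$. By Lemma 5, decompose it into $\omega$ and $Y\ge1$ closed walks of length $L$. Group the closed walks by state sequence, into at most $n^L$ groups.

Consider a group of $Y'$ closed walks. For each position $l\le L$, apply Lemma 8 to the $Y'$ records at that position. This gives records $a^l_1,\dots,a^l_k$ and a probability vector $\lambda^l$. For $\mathbf j\in\{1,\dots,k\}^L$, let $c_{\mathbf j}$ be the closed walk with records $a^1_{j_1},\dots,a^L_{j_L}$, and give it weight
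$$y_{\mathbf j}=Y'\lambda^1_{j_1}\cdots\lambda^L_{j_L}.$$
These weights sum to $Y'$, and the total weight on $a_j^l$ at position $l$ is $Y'\lambda^l_j$. So, for every $t$, the product of the success probabilities of the group is at least $\prod_{\mathbf j}s_{c_{\mathbf j}}(t)^{y_{\mathbf j}}$.

Over all groups we have at most $J$ closed walks, of total weight $Y$. Raise each weight below $1$ to $1$. This adds at most $J$ to the total weight and cannot increase the product. We obtain a scheme whose value is at least the failure probability of the walk.

*Lower bound.* Take a scheme, and put $\rho=(Y-J)/(Y+J)$. Since $Y\ge(m-N)/L>J$, the number $\rho$ is positive and at least the fraction in the statement.

The integers $y_i'=\lceil\rho y_i\rceil$ sum to at most $\rho(Y+J)+J=Y$. Increase $y_1'$ until they sum to $Y$. Inserting $y_i'$ copies of each $c_i$ into $\omega$ gives a walk of length exactly $m$.

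Put $a(t)=s_{\rm in}\,s_\omega\prod_is_{c_i}^{y_i}\in[0,1]$. Given $t$, the success probability of the new walk, including the first output, is at most $a(t)^\rho$. By concavity, $1-a^\rho\ge\rho(1-a)$. Taking expectations gives the bound. ∎

## Appendix D. Proof of Lemma 10

Call a Borel family $g(x;y)\ge0$ **$(r,C)$-controlled in $y$** if, for each $x$, there are log-concave functions $g_1,\dots,g_r$ of $y$, each bounded by a function of the form $Ae^{-B\|y\|}$ with $B>0$, such that
$$g\le g_1+\dots+g_r\le Cg.$$
The $g_l$ need not be definable.

**Lemma 11.** *If $g$ is approximable and $(r,C)$-controlled in $y$ for known $r$ and $C$, then $\int g(x;y)\,dy$ is approximable.*

*Proof.* Control is preserved when some coordinates are fixed. By Prékopa's theorem, it is also preserved when a coordinate is integrated out. So it suffices to treat $y\in\mathbb R$. Write $|\cdot|$ for Lebesgue measure.

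*A tail estimate.* Let $f$ be log-concave and integrable, with $M=\sup f\in(0,\infty)$. Choose $y_0$ with $f(y_0)>M/e$. For $a\ge1$, log-concavity shows that the map $y\mapsto y_0+(y-y_0)/a$ sends $\{f>Me^{-a}\}$ into $\{f>Me^{-2}\}$. With Markov's inequality, this gives
$$|\{f>Me^{-a}\}|\le\frac{ae^2}{M}\int f.$$
Therefore, for $A\ge1$,
$$\int\min(f,Me^{-A})=\int_A^\infty|\{f>Me^{-a}\}|\,Me^{-a}\,da\ \le\ e^2(A+1)e^{-A}\int f.\tag{3}$$

*The approximant.* Given $\rho$, compute a definable $\tilde g$ with $\rho g\le\tilde g\le g$. Choose positive integers $A$ and $j_0$ with
$$rCe^2(A+1)e^{-A}\le1-\rho,\qquad \rho^{j_0}\le e^{-A},$$
and put $K=r(j_0+1)$.

For $s>0$, the set $\{y:\tilde g(x;y)\ge s\}$ is a union of boundedly many points and intervals, and the oracle finds a bound by search. Its measure is therefore a definable function of $(x,s)$. Hence the function
$$I(x)=\sup_{0=s_0<s_1\le\dots\le s_K}\ \sum_{i=1}^K(s_i-s_{i-1})\,\big|\{y:\tilde g(x;y)\ge s_i\}\big|$$
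is definable. Each sum is the integral of the function $\lfloor\tilde g\rfloor$ obtained by rounding $\tilde g$ down to the nearest level $s_i$. So $I\le\int g$.

*The lower bound.* Fix $x$. We may discard any $g_l$ that vanishes identically, and assume that one remains. Let $M_l=\sup g_l$, and use the levels $rM_l\rho^j$ for $0\le j\le j_0$.

Given $y$, choose $l$ maximizing $g_l(y)$. Then $\tilde g(y)\le rg_l(y)\le rM_l$. If $\tilde g(y)\ge rM_le^{-A}$, some level lies in $[\rho\tilde g(y),\tilde g(y)]$. Otherwise $\tilde g(y)\le r\min(g_l(y),M_le^{-A})$. In both cases,
$$\lfloor\tilde g\rfloor\ \ge\ \rho\tilde g-r\sum_l\min(g_l,M_le^{-A}).$$
Integrating and using (3), we get $I\ge\big(\rho^2-(1-\rho)\big)\int g$. This factor tends to $1$ as $\rho\to1$. ∎

**Proof of Lemma 10.** Put $G_0=1-s_{\rm in}$, $y_0=1$, and $G_i(t)=1-s(t,p_i,u_i)$ for $i\ge1$. Define
$$\Phi(G)=1-\prod_{i=0}^l(1-G_i)^{y_i}.$$
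The function to be approximated is $\int w_0\,\Phi(G)\,dt\big/\int w_0\,dt$.

The integrals $\int w_0$ and $\int w_1$ are approximable by Lemma 11. Quotients of approximable functions with positive denominators are approximable, since $\rho^2g/g'\le\rho\tilde g/\tilde g'\le g/g'$. By Lemma 11, it remains to show that $w_0\Phi(G)$ is approximable and controlled in $t$.

*The functions $G_i$.* The failure set of a step is a disjoint union of a known number of convex sets $P$ in $(t,z)$. So, for $i\ge1$,
$$G_i(t)=\sum_P\int\mathbf 1_P(t,z)\,w_1(z)\,dz\Big/\int w_1.$$
Each integrand is definable and jointly log-concave in $(t,z)$. By Lemma 11, $G_i$ is approximable. By Prékopa's theorem, it is a sum of a known number of log-concave functions of $t$. Both conclusions also hold for $G_0$, which is the indicator of a polyhedral set.

*Approximability.* The map $\Phi$ is definable and nondecreasing in each $G_i$. Since $y_i\ge1$, the function $\rho\mapsto\prod_i(1-\rho G_i)^{y_i}$ is a product of nonnegative, nonincreasing, convex functions on $[0,1]$. It is therefore convex, and so $\Phi(\rho G)\ge\rho\,\Phi(G)$. Thus $\rho G_i\le\tilde G_i\le G_i$ for all $i$ implies
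$$\rho\,\Phi(G)\le\Phi(\tilde G)\le\Phi(G).$$

*Control.* Put $W=\sum_iy_iG_i$. Bernoulli's inequality and the bound $1-G_i\le e^{-G_i}$ give
$$\tfrac12\min(1,W)\ \le\ 1-e^{-W}\ \le\ \Phi(G)\ \le\ \min(1,W).$$
Write $W=a_1+\dots+a_r$, with each $a_j$ log-concave in $t$. The number $r$ is known and does not depend on the weights. Then
$$w_0\,\Phi(G)\ \le\ \sum_{j=1}^r w_0\min(1,a_j)\ \le\ r\,w_0\min(1,W)\ \le\ 2r\,w_0\,\Phi(G).$$
Each function $w_0\min(1,a_j)$ is log-concave and bounded by $w_0$. So $w_0\Phi(G)$ is $(r,2r)$-controlled in $t$, as required. ∎
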